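\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{assumption}{Assumption}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks

\begin{document}

\title[Uniqueness for finite-state MFG with Lipschitz jump rates]{Uniqueness for strongly monotone finite-state mean field games with small Lipschitz interaction in the jump rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider finite-state mean field games with quadratic control cost in which the jump rates contain a term $b$ depending on the population. The costs are Lipschitz and monotone, and the running cost is strongly monotone. Cecchin, Di Persio and Fraccarolo proved uniqueness when $b$ satisfies a Lipschitz bound with a small constant and a weight that degenerates at the boundary of the simplex. We remove the weight in two situations, with thresholds independent of the horizon and of the initial distribution. If the running cost satisfies a generic nondegeneracy condition, it suffices that $b$ be small in Lipschitz norm. Without that condition, it suffices that $b$ and $b^{2/3}$ have small Lipschitz constants. A three-state example shows that nondegeneracy cannot be dropped from the first result, and that $2/3$ cannot be replaced by a larger exponent in the second.
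\end{abstract}

\maketitle

\section{Introduction}

Mean field games (MFGs) describe Nash equilibria among a continuum of small, indistinguishable players. The theory goes back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, and a general account is given in \cite{CD}. An equilibrium solves a backward Hamilton--Jacobi--Bellman (HJB) equation for the value function $u$ together with a forward Kolmogorov equation for the distribution $\mu$ of the players.

On a finite state space, existence of an equilibrium requires little more than continuity of the data \cite{CF,Gueant}, even when the population affects the jump rates \cite{DGG}. Uniqueness is more delicate. It holds for regular data on short horizons \cite{BF}, but it can fail already with two states \cite{CDFP}. A contraction argument valid for all horizons is available for entropy-regularised games with a large discount \cite{YAB}. For undiscounted games with a separable Hamiltonian, the main tool is the monotonicity argument of \cite{LL}, whose finite-state version can be found in \cite{GMS}.

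When the rates depend on $\mu$, as they do in models of contagion or imitation, the Hamiltonian is not separable. For diffusions, one may then use Lions' structural condition \cite[Theorem 1.13]{Cetraro} or displacement monotonicity \cite{GMMZ}. Gu\'eant \cite{Gueant} extended Lions' condition to graphs, and a Lasry--Lions argument for graphs with individual noise appears in \cite{GMWZ}.

The closest work to ours is that of Cecchin, Di Persio and Fraccarolo \cite{CDF}. They consider $d$ states, a quadratic control cost and an additive rate $b(x,\mu)$. The terminal cost is monotone, and the running cost $f$ is strongly monotone with constant $C_f$. They prove uniqueness provided that
\begin{equation}\label{eq:CDF}
\begin{gathered}
|b(x,\mu)-b(x,\tilde\mu)|\le L\Big[\prod_{z\ne x}\mu(z)+\prod_{z\ne x}\tilde\mu(z)\Big]\norm{\mu-\tilde\mu}_1,\\
C_f>d(d-1)\big[9L^2+2L\norm{\Delta u}_\infty\big],
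\end{gathered}
\end{equation}
where $\Delta u$ is the discrete gradient of $u$. The weight in \eqref{eq:CDF} tends to zero at the Dirac mass at $x$. Hence \eqref{eq:CDF} excludes every nonconstant affine rate, however small.

In this paper we study when the weight can be removed, and we allow $b$ to depend on the target state as well. For Lipschitz costs with the same monotonicity properties, Theorem~\ref{thm:main} gives uniqueness for every horizon and every initial distribution in two cases:
\begin{itemize}
\item $b$ is small in Lipschitz norm, and the static game with cost $f$ has a strictly complementary equilibrium, which is a generic property of $f$;
\item $b$ and $b^{2/3}$ have small Lipschitz constants, with explicit thresholds and no further condition on $f$.
\end{itemize}
The rates may vanish, and the thresholds involve only the data. The theorem also contains the result of \cite{CDF}, with a larger weight and a threshold for $C_f$ that is at least $d$ times smaller. Theorem~\ref{thm:sharp} shows that the condition on $f$ cannot be dropped in the first case, and that the exponent $2/3$ is optimal in the second.

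The proofs in \cite{Gueant,CDF} show that the duality product of the differences of two solutions is monotone in time. Under our assumptions its derivative has no sign, because the dissipation does not control the value function at nearly empty states (Remark~\ref{rem:sign}). We therefore absorb the error only after integrating in time, a strategy used by Cirant and Porretta \cite{CP} for mildly non-monotone diffusive games. Here there is no diffusion to rely on. Its role is taken by two estimates for backward equations, Lemmas~\ref{lem:cubic} and~\ref{lem:ND}, the first of which holds for arbitrary jump rates.

\subsection*{Outline of the paper}
Sections~\ref{sec:model} and~\ref{sec:ass} present the model and the hypotheses. The uniqueness theorem is stated and proved in Section~\ref{sec:uniq}, using estimates on finite differences that are collected in Section~\ref{sec:grad}. Section~\ref{sec:sharp} contains the counterexample, and Section~\ref{sec:concl} lists some remaining questions.

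\section{Main Results}

\subsection{Model Setup}\label{sec:model}

Let $\Sigma=\{1,\dots,d\}$ with $d\ge2$, and let $\calP(\Sigma)$ be the set of probability vectors, with the distance given by $\norm{\cdot}_1$. For $v\in\R^\Sigma$ we write $v_x$ or $v(x)$ for the coordinates, and we set
\[
\Delta^yv(x)=v_y-v_x,\qquad \osc v=\max_xv_x-\min_xv_x .
\]
The scalar product of $\R^\Sigma$ is $\langle\cdot,\cdot\rangle$, the norm of $L^2(0,T)$ is $\norm{\cdot}_2$, and $p_\pm=\max\{\pm p,0\}$. The symbol $\sum_{x,y}$ denotes a sum over ordered pairs of distinct states.

The data are costs $f,g\colon\Sigma\times\calP(\Sigma)\to\R$ and rates $b_{xy}\colon\calP(\Sigma)\to[0,\infty)$ for $x\neq y$. We abbreviate $f(\cdot,\mu)$ to $f(\mu)$, and likewise for $g$. Given a flow $\mu(t)$, a player chooses a feedback $\alpha\ge0$ and jumps from $x$ to $y$ at rate $\alpha_y(t,x)+b_{xy}(\mu(t))$. The player minimises
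\[
\E\Big[\int_0^T\Big(\frac12\sum_{y\ne X_t}\alpha_y(t,X_t)^2+f(X_t,\mu(t))\Big)dt+g(X_T,\mu(T))\Big].
\]
The model of \cite{CDF} is the case $b_{xy}=b(x,\cdot)$. The Hamiltonian is
\[
H(x,\mu,p)=\sum_{y\ne x}\Big[\frac12(p_y)_-^2-b_{xy}(\mu)p_y\Big].
\]
With a pair $(u,\mu)$ we associate the optimal feedback $a$ and the generator $Q$ given by
\[
a_{xy}=[\Delta^yu(x)]_-,\qquad Q_{xy}=a_{xy}+b_{xy}(\mu),\qquad (Qv)_x=\sum_{y\ne x}Q_{xy}\Delta^yv(x).
\]
Writing $Q^*$ for the transpose of $Q$, the MFG system is
\begin{equation}\label{eq:MFG}
\begin{cases}
-\dot u_x=f(x,\mu)+\displaystyle\sum_{y\ne x}\Big[b_{xy}(\mu)\Delta^yu(x)-\frac12a_{xy}^2\Big], & u(T)=g(\mu(T)),\\
\dot\mu=Q^*\mu, & \mu(0)=\mu_0 .
\end{cases}
\end{equation}
A solution is an absolutely continuous map $(u,\mu)\colon[0,T]\to\R^\Sigma\times\calP(\Sigma)$ satisfying \eqref{eq:MFG}. Relations involving time derivatives are understood almost everywhere. We put $\norm{\Delta u}_\infty=\max_t\osc u(t)$.

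We shall use the following change of time scale. For $c>0$, the map
\begin{equation}\label{eq:scaling}
(u,\mu)\longmapsto\big(c\,u(c\,\cdot),\,\mu(c\,\cdot)\big)
\end{equation}
is a bijection from the solutions with data $(f,g,b)$ and horizon $T$ onto those with data $(c^2f,cg,cb)$ and horizon $T/c$.

\subsection{Assumptions}\label{sec:ass}

Conditions (A1) and (A2) below are those of \cite{CDF}, while (A3) is an ordinary Lipschitz condition. The last two conditions are used only where indicated.

\begin{assumption}
The inequalities are required for all $\mu,\tilde\mu\in\calP(\Sigma)$ and $x\in\Sigma$.
\begin{enumerate}
\item[(A1)] $\langle f(\mu)-f(\tilde\mu),\mu-\tilde\mu\rangle\ge C_f\norm{\mu-\tilde\mu}_1^2$, with $C_f>0$.
\item[(A2)] $\langle g(\mu)-g(\tilde\mu),\mu-\tilde\mu\rangle\ge0$.
\item[(A3)] $\sum_{y\ne x}|b_{xy}(\mu)-b_{xy}(\tilde\mu)|\le L_b\norm{\mu-\tilde\mu}_1$. We set $B=\max_{x,\mu}\sum_{y\ne x}b_{xy}(\mu)$.
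\item[(A4)] The costs are Lipschitz in $\mu$. We then fix constants $L_f,L_g,M$ such that
\begin{align*}
\osc(f(\mu)-f(\tilde\mu))&\le L_f\norm{\mu-\tilde\mu}_1, & \osc f(\mu)&\le M^2/2,\\
\osc(g(\mu)-g(\tilde\mu))&\le L_g\norm{\mu-\tilde\mu}_1, & \osc g(\mu)&\le M,
\end{align*}
and we set $\Gamma=\max\{L_f,L_g^2,M^2\}/C_f$.
\item[(ND)] There is $\mu^*\in\calP(\Sigma)$ whose support equals the set of minimisers of $x\mapsto f(x,\mu^*)$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:generic}
The nondegeneracy condition (ND) is generic: if $f$ is Lipschitz, then $f+c$ satisfies it for Lebesgue-almost every $c\in\R^\Sigma$. Indeed, Kakutani's theorem gives $\mu^*$ whose support $S$ consists of minimisers of $f(\mu^*)+c$. If some $y\notin S$ is also a minimiser, then
\[
c=\lambda\mathbf 1+v-f(\mu^*),
\]
where $\lambda\in\R$ and $v$ vanishes on $S\cup\{y\}$. For fixed $S$ and $y$, the right-hand side is a Lipschitz function of $1+(d-|S|-1)+(|S|-1)=d-1$ parameters. Its range is therefore a null set.
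\end{remark}

\subsection{Uniqueness Result}\label{sec:uniq}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $T>0$ and $\mu_0\in\calP(\Sigma)$ be arbitrary. System \eqref{eq:MFG} has at most one solution in each of the following cases.
\begin{enumerate}
\item[(i)] (A4) and (ND) hold, and $B+L_b\le\eps_0$. Here $\eps_0>0$ depends only on $f$ and on the constants in (A1) and (A4).
\item[(ii)] (A4) holds, every $b_{xy}^{2/3}$ is $\Lambda$-Lipschitz, and
\[
C_f\ge\max\big\{2ML_b,\ d^5(20\sqrt\Gamma\,\Lambda)^3\big\}.
\]
\item[(iii)] $|b_{xy}(\mu)-b_{xy}(\tilde\mu)|\le K\sqrt{\mu_y+\tilde\mu_y}\,\norm{\mu-\tilde\mu}_1$ for all $x\ne y$ and all $\mu,\tilde\mu$, and some solution satisfies
\[
C_f>2(d-1)K^2+L_b\norm{\Delta u}_\infty .
\]
\item[(iv)] $d=2$, and some solution satisfies $C_f>L_b\norm{\Delta u}_\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
Cases (i) and (ii) are the main ones. Case (iii) refines the argument of \cite{CDF} and contains its theorem. Indeed, for $y\ne x$ the weight in \eqref{eq:CDF} is at most $\mu_y+\tilde\mu_y\le2$. One may thus take $K=\sqrt2L$ and $L_b=2(d-1)L$, and the condition in (iii) becomes
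\[
C_f>(d-1)\big[4L^2+2L\norm{\Delta u}_\infty\big].
\]
For bounded costs, Lemma~\ref{lem:grad} bounds $\norm{\Delta u}_\infty$ independently of $T$ and $b$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take two solutions $(u,\mu)$ and $(\tilde u,\tilde\mu)$. In cases (iii) and (iv), let the first be the one in the hypothesis. Objects attached to the second solution carry a tilde. We set
\[
w=u-\tilde u,\qquad \rho=\mu-\tilde\mu,\qquad W=\osc w,\qquad r=\norm{\rho}_1,\qquad \varphi=\langle w,\rho\rangle,
\]
and we write $\delta a=a-\tilde a$, $\delta b=b(\mu)-b(\tilde\mu)$ and $\delta f=f(\mu)-f(\tilde\mu)$. Note that
\begin{equation}\label{eq:antisym}
w_x-w_y=\delta a_{xy}-\delta a_{yx}.
\end{equation}
It suffices to prove that $r\equiv0$. Then $u$ and $\tilde u$ solve the same ordinary differential equation, locally Lipschitz in the unknown, with the same terminal value.

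\smallskip
\emph{Step 1: the duality identity.}
This is the Lasry--Lions computation, as carried out in \cite{CDF}. Define
\[
e_{xy}=\tfrac12\tilde a_{xy}^2-\tfrac12a_{xy}^2-a_{xy}\Delta^yw(x)
=\tfrac12(\delta a_{xy})^2+a_{xy}[\Delta^y\tilde u(x)]_+ .
\]
This is a first-order Taylor remainder of $p\mapsto\frac12p_-^2$, whose derivative is $1$-Lipschitz. Hence
\begin{equation}\label{eq:e}
\tfrac12(\delta a_{xy})^2\le e_{xy}\le\tfrac12W^2 .
\end{equation}
The same bounds hold for $\tilde e_{xy}$, defined by exchanging the two solutions. Put
\[
h_x=\delta f_x+\sum_{y\ne x}\delta b_{xy}\Delta^y\tilde u(x),\qquad k_x=h_x+\sum_{y\ne x}e_{xy}.
\]
Subtracting the HJB equations gives
\begin{equation}\label{eq:w}
-\dot w_x=h_x+\sum_{y\ne x}\Big[\frac12(\tilde a_{xy}^2-a_{xy}^2)+b_{xy}(\mu)\Delta^yw(x)\Big]=(Qw)_x+k_x .
\end{equation}
Therefore $\frac d{dt}\langle w,\mu\rangle=-\langle k,\mu\rangle$. We add the identity obtained by exchanging the solutions, and we write $D=\sum_{x,y}(\mu_xe_{xy}+\tilde\mu_x\tilde e_{xy})\ge0$. The result is
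\begin{equation}\label{eq:identity}
\dot\varphi=-D-\langle\delta f,\rho\rangle+\sum_{x,y}\delta b_{xy}\big[\mu_x\Delta^yw(x)-\rho_x\Delta^yu(x)\big].
\end{equation}
By (A1)--(A3),
\begin{equation}\label{eq:LL}
\dot\varphi\le-D-\big(C_f-L_b\norm{\Delta u}_\infty\big)r^2+I,\qquad \varphi(0)=0\le\varphi(T),
\end{equation}
where
\begin{equation}\label{eq:I}
I=\sum_{x,y}\mu_x|\delta b_{xy}|\,|\Delta^yw(x)|\le L_b\,rW .
\end{equation}

For any $m\in[0,\infty)^\Sigma$, \eqref{eq:antisym} and the Cauchy--Schwarz inequality give
\[
m_xm_y(w_x-w_y)^2\le(m_x+m_y)\big[m_x(\delta a_{xy})^2+m_y(\delta a_{yx})^2\big].
\]
We sum this with $m=\mu$ and with $m=\mu+\tilde\mu$, and use \eqref{eq:e}. Denoting by $V$ the variance of $w$ under $\mu$, we obtain
\begin{gather}
V=\frac12\sum_{x,y}\mu_x\mu_y(w_x-w_y)^2\le\sum_{x,y}\mu_x(\delta a_{xy})^2\le2D,\label{eq:V}\\
\sum_{x,y}(\mu_x+\tilde\mu_x)(\mu_y+\tilde\mu_y)(w_x-w_y)^2\le8D.\label{eq:V2}
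\end{gather}

\smallskip
\emph{Step 2: cases (iii) and (iv).}
In case (iii), since $\sum_{x,y}\mu_x=d-1$, the Cauchy--Schwarz inequality and \eqref{eq:V2} give
\[
I\le Kr\sqrt{8(d-1)D}\le D+2(d-1)K^2r^2 .
\]
Integrating \eqref{eq:LL} yields $r\equiv0$.

If $d=2$, then $rW=2|\varphi|$. In case (iv) we thus have $\dot\varphi\le2L_b|\varphi|-cr^2$ for some $c>0$. Gronwall's lemma, applied to $\varphi_+$, shows that $\varphi\le0$. Consequently
\[
\frac d{dt}\big(e^{2L_bt}\varphi\big)\le-c\,e^{2L_bt}r^2,
\]
and $\varphi(0)=0\le\varphi(T)$ forces $r\equiv0$. An exponential weight on $\varphi$ is also used in \cite{Tran}.

\smallskip
\emph{Step 3: bounds common to cases (i) and (ii).}
From here on we use Lemmas~\ref{lem:grad}--\ref{lem:ND}, whose proofs rely only on the assumptions, \eqref{eq:MFG}, \eqref{eq:antisym} and \eqref{eq:w}.

The scaling \eqref{eq:scaling} multiplies $C_f,L_f$ by $c^2$, the constants $L_g,M,B,L_b$ by $c$, and $\Lambda$ by $c^{2/3}$. It preserves $\Gamma$, (ND) and the condition in (ii). We may therefore assume that $C_f=1$. In case (i) we require $\eps_0\le1/(2M)$, so that $2ML_b\le1$ in both cases.

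Applying (A1) to two different Dirac masses gives $4\le M^2$. Hence $\Gamma\ge4$ and $L_b\le1/4$. By Lemma~\ref{lem:grad}, both $\norm{\Delta u}_\infty$ and $\norm{\Delta\tilde u}_\infty$ are at most $M$. Integrating \eqref{eq:LL}, we find
\begin{equation}\label{eq:energy}
\calE:=\int_0^T\Big(D+\frac12r^2\Big)dt\le\int_0^TI\,dt .
\end{equation}
We shall bound the right-hand side by $\theta\calE$ with $\theta<1$, which implies $r\equiv0$. By the definition of $\calE$ and by \eqref{eq:V},
\begin{equation}\label{eq:basic}
\norm{r}_2^2\le2\calE,\qquad \int_0^TV\,dt\le2\calE .
\end{equation}

We have $\dot\rho=\tilde Q^*\rho+(Q-\tilde Q)^*\mu$, and the evolution generated by $\tilde Q^*$ does not increase $\norm{\cdot}_1$. Using \eqref{eq:V}, it follows that
\[
\dot r\le2\sum_{x,y}\mu_x\big(|\delta a_{xy}|+|\delta b_{xy}|\big)\le2\sqrt{2dD}+\tfrac12r .
\]
Multiply by $2r$ and integrate. Since $r(0)=0$ and $r\sqrt{2D}\le D+\frac12r^2$, we get
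\[
r(T)^2\le(4\sqrt d+2)\calE\le4d\,\calE .
\]
Moreover $W(T)\le\sqrt\Gamma\,r(T)$ and $W(T)\le2M\le\Gamma$. Hence
\begin{equation}\label{eq:terminal}
W(T)^2\le4d\,\Gamma\calE,\qquad W(T)^3\le4d\,\Gamma^2\calE .
\end{equation}

Next, $\osc h\le(L_f+2ML_b)r\le\frac54\Gamma r$, so that $\norm{\osc h}_2^2\le4\Gamma^2\calE$. Lemma~\ref{lem:quartic} now gives
\begin{equation}\label{eq:W4}
\norm{W^2}_2^2\le16\norm{\osc h}_2^2+\tfrac83W(T)^3\le\big(64+\tfrac{32}3d\big)\Gamma^2\calE\le49d\,\Gamma^2\calE .
\end{equation}
Finally, $\osc k\le\osc h+\frac{d-1}2W^2$ by \eqref{eq:e}. Therefore
\begin{equation}\label{eq:k}
\norm{\osc k}_2\le\big(2+\tfrac72(d-1)\sqrt d\big)\Gamma\sqrt\calE\le\tfrac72d^{3/2}\Gamma\sqrt\calE .
\end{equation}

\smallskip
\emph{Step 4: case (i).}
Let $\tau$ and $C$ be the constants of Lemma~\ref{lem:ND}, and require $\eps_0\le1/\tau$. That lemma, together with \eqref{eq:basic}, \eqref{eq:terminal} and \eqref{eq:k}, yields
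\[
\norm{W}_2\le C\big(W(T)+\norm{\sqrt V}_2+\norm{\osc k}_2\big)\le C'\sqrt\calE,
\]
where $C'$ depends only on $C$, $d$ and $\Gamma$. By \eqref{eq:I},
\[
\int_0^TI\,dt\le\sqrt2\,C'L_b\,\calE .
\]
The choice $\eps_0=\min\{1/(2M),1/\tau,1/(2C')\}$ settles this case.

\smallskip
\emph{Step 5: case (ii).}
For $s,\sigma\ge0$ we have $(s+\sigma)^{3/2}-s^{3/2}\le\frac32\sqrt s\,\sigma+\sigma^{3/2}$. Take $s=\min\{b_{xy}(\mu),b_{xy}(\tilde\mu)\}^{2/3}$ and $\sigma=\Lambda r$. Since $b_{xy}(\mu)\le Q_{xy}$, this gives
\[
|\delta b_{xy}|\le\tfrac32Q_{xy}^{1/3}\Lambda r+(\Lambda r)^{3/2}.
\]
Define
\begin{equation}\label{eq:J}
J=\sum_{x,y}\mu_xQ_{xy}|\Delta^yw(x)|^3 .
\end{equation}
By H\"older's inequality,
\[
I\le\tfrac32d^{2/3}\Lambda\,rJ^{1/3}+d(\Lambda r)^{3/2}W .
\]
Lemma~\ref{lem:cubic}, together with \eqref{eq:basic}, \eqref{eq:terminal} and \eqref{eq:k}, gives
\begin{align*}
\int_0^TJ^{2/3}dt&\le4W(T)^2+\frac13\int_0^TV\,dt+8\sqrt d\,\norm{\sqrt V}_2\norm{\osc k}_2\\
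&\le\big(16d\,\Gamma+\tfrac23+28\sqrt2\,d^2\Gamma\big)\calE\le49d^2\Gamma\calE,
\end{align*}
where we used $d\ge2$ and $\Gamma\ge4$. H\"older's inequality in time and \eqref{eq:W4} then lead to
\begin{align*}
\int_0^TI\,dt&\le\tfrac32d^{2/3}\Lambda\norm{r}_2\norm{J^{1/3}}_2+d\Lambda^{3/2}\norm{r}_2^{3/2}\norm{W^2}_2^{1/2}\\
&\le\big(15d^{5/3}\Lambda+\tfrac92d^{5/4}\Lambda^{3/2}\big)\sqrt\Gamma\,\calE .
\end{align*}
The hypothesis gives $20d^{5/3}\sqrt\Gamma\,\Lambda\le1$, and in particular $\Lambda\le1$. The last expression is therefore at most $\frac{39}{40}\calE$, and \eqref{eq:energy} shows that $\calE=0$.
\end{proof}

\begin{corollary}\label{cor:small}
Assume (A1)--(A4). Suppose that (ND) holds, or that every $b_{xy}^{2/3}$ is Lipschitz. Then there is $\eps_1>0$ with the following property. For $0<\eps\le\eps_1$, the systems with data $(f,g,\eps b)$ and $(\eps^{-2}f,g,b)$ each have at most one solution, for every $T$ and every $\mu_0$.
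\end{corollary}

\begin{proof}
By \eqref{eq:scaling}, the second set of data is equivalent to $(f,\eps g,\eps b)$. For $\eps\le1$, the constants in (A4) remain valid for $\eps g$. Replacing $b$ by $\eps b$ multiplies $B$ and $L_b$ by $\eps$, and $\Lambda$ by $\eps^{2/3}$. Thus case (i) or case (ii) applies when $\eps$ is small.
\end{proof}

The first alternative covers, for instance, the contagion rates $b_{xy}(\mu)=\mu_y$ with the cost $f(x,\mu)=\mu_x$. The second covers all strictly positive Lipschitz rates, as well as $b_{xy}(\mu)=\mu_z^{\,\alpha}$ for any state $z$ and any $\alpha\ge3/2$.

\begin{remark}\label{rem:sign}
In cases (i) and (ii), the right-hand side of \eqref{eq:identity} need not have a sign as a function of $(u,\mu,\tilde u,\tilde\mu)$. Let $d\ge3$ and $\mu_y=\tilde\mu_y=0$. Suppose that $u$ and $\tilde u$ differ only at $y$, and that both are maximal there. Then $D=0$, and the right-hand side equals
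\[
w_y\sum_{x\ne y}\mu_x\,\delta b_{xy}+O(r^2).
\]
For $b_{xy}(\mu)=\eps(1+\mu_z)$ with a fixed $z\ne y$, this takes positive values for every $\eps>0$.
\end{remark}

\subsection{Gradient Estimates}\label{sec:grad}

The first two lemmas are maximum principle arguments. We use the following fact. If $v$ is absolutely continuous, then so is $\osc v$, and almost everywhere $\frac d{dt}\osc v=\dot v_x-\dot v_y$ for every maximiser $x$ and every minimiser $y$ of $v$.

\begin{lemma}[Uniform gradient bound]\label{lem:grad}
Suppose that $\osc f(\mu)\le M^2/2$ and $\osc g(\mu)\le M$ for all $\mu$. Then every solution of \eqref{eq:MFG} satisfies $\norm{\Delta u}_\infty\le M$.
\end{lemma}

\begin{proof}
Let $U=\osc u$. At a maximiser $x$ of $u$ we have $-\dot u_x\le f(x,\mu)-\frac12U^2$, and at a minimiser $y$ we have $-\dot u_y\ge f(y,\mu)$. Hence $-\dot U\le\frac12(M^2-U^2)$. The function $(U-M)_+$ is therefore nondecreasing, and it vanishes at $T$.
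\end{proof}

In the rest of this section we consider two solutions and keep the notation of Step~1.

\begin{lemma}[Quartic estimate]\label{lem:quartic}
We have $\int_0^TW^4\,dt\le16\norm{\osc h}_2^2+\frac83W(T)^3$.
\end{lemma}

\begin{proof}
Suppose that $W>0$, and let $x$ be a maximiser and $y$ a minimiser of $w$. For every $z\ne x$ we have $\Delta^zw(x)\le0$ and $a_{xz}\ge\tilde a_{xz}\ge0$, so that $a_{xz}^2-\tilde a_{xz}^2\ge(\delta a_{xz})^2$. The first equality in \eqref{eq:w}, and the symmetric argument at $y$, give
\[
-\dot w_x\le h_x-\tfrac12(\delta a_{xy})^2,\qquad -\dot w_y\ge h_y+\tfrac12(\delta a_{yx})^2 .
\]
By \eqref{eq:antisym}, it follows that $-\dot W+\frac14W^2\le\osc h$. Multiplying by $W^2$, we obtain
\[
\tfrac14W^4\le W^2\osc h+W^2\dot W\le\tfrac18W^4+2(\osc h)^2+\tfrac13\tfrac d{dt}W^3 .
\]
This also holds where $W=0$. Integration over $[0,T]$ proves the claim.
\end{proof}

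For the next two lemmas we centre $w$ and $k$, setting $v=w-\langle w,\mu\rangle\mathbf 1$ and $\hat k=k-\langle k,\mu\rangle\mathbf 1$. From \eqref{eq:w} and $\dot\mu=Q^*\mu$ we get
\begin{equation}\label{eq:v}
-\dot v=Qv+\hat k,\qquad |\hat k_x|\le\osc k,\qquad |v_x|\le W,\qquad V=\sum_x\mu_xv_x^2 .
\end{equation}
The following estimate is the source of the exponent $2/3$. Its constants do not depend on $T$, $Q$ or $\mu$.

\begin{lemma}[Cubic jump estimate]\label{lem:cubic}
The function $J$ defined in \eqref{eq:J} satisfies
\[
\int_0^TJ^{2/3}\,dt\le4W(T)^2+\int_0^T\Big(\frac13V+8\sqrt{dV}\,\osc k\Big)dt .
\]
\end{lemma}

\begin{proof}
For $\lambda>0$, the function $\phi_\lambda(s)=(|s|-\lambda)_+^2$ is convex and of class $C^1$. Put
\begin{gather*}
S_\lambda=\sum_x\mu_x\phi_\lambda(v_x)\le V,\qquad m_\lambda=\mu(\{x:|v_x|>\lambda\}),\\
G_\lambda=\sum_{x,y}\mu_xQ_{xy}\big[\phi_\lambda(v_y)-\phi_\lambda(v_x)-\phi_\lambda'(v_x)(v_y-v_x)\big]\ge0 .
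\end{gather*}
By \eqref{eq:v} and the Cauchy--Schwarz inequality,
\[
G_\lambda=\dot S_\lambda+\sum_x\mu_x\phi'_\lambda(v_x)\hat k_x\le\dot S_\lambda+2\sqrt{S_\lambda m_\lambda}\,\osc k .
\]
Fix $\eps>0$, divide by $2\sqrt{S_\lambda+\eps}$ and integrate in time. Since $S_\lambda\le V$ and
\[
\sqrt{S_\lambda(T)+\eps}-\sqrt{S_\lambda(0)+\eps}\le\sqrt{S_\lambda(T)}\le(W(T)-\lambda)_+,
\]
we obtain
\begin{equation}\label{eq:level}
\int_0^T\frac{G_\lambda}{2\sqrt{V+\eps}}\,dt\le(W(T)-\lambda)_++\int_0^T\sqrt{m_\lambda}\,\osc k\,dt .
\end{equation}

We now integrate over $\lambda\in(0,\infty)$. We have $\int_0^\infty\phi_\lambda(s)\,d\lambda=\frac13|s|^3$ and $\int_0^\infty\phi_\lambda'(s)\,d\lambda=s|s|$. The elementary inequality $(s'|s'|-s|s|)(s'-s)\ge\frac12|s'-s|^3$, integrated along a segment, gives
\[
\tfrac13|s'|^3-\tfrac13|s|^3-s|s|(s'-s)\ge\tfrac16|s'-s|^3 .
\]
Hence $\int_0^\infty G_\lambda\,d\lambda\ge J/6$. By subadditivity of the square root,
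\[
\int_0^\infty\sqrt{m_\lambda}\,d\lambda\le\sum_x\sqrt{\mu_x}\,|v_x|\le\sqrt{dV}.
\]
Thus \eqref{eq:level} and Tonelli's theorem yield
\[
\int_0^T\frac J{\sqrt{V+\eps}}\,dt\le6W(T)^2+12\int_0^T\sqrt{dV}\,\osc k\,dt .
\]
To conclude, use Young's inequality $J^{2/3}\le\frac23J/\sqrt{V+\eps}+\frac13(V+\eps)$ and let $\eps\to0$.
\end{proof}

Under (ND) we can control the whole oscillation of $w$. The reason is that an optimal player, whatever the starting state, spends most of the time at well-populated states.

\begin{lemma}[Oscillation estimate under nondegeneracy]\label{lem:ND}
Assume (A1), (A3), (A4) and (ND). There are constants $\tau\ge1$ and $C>0$, depending only on $f$, $C_f$, $L_f$ and $M$, such that $B\le1/\tau$ implies
\[
\norm{W}_2\le C\big(W(T)+\norm{\sqrt V}_2+\norm{\osc k}_2\big).
\]
\end{lemma}

\begin{proof}
Let $S$ be the support of $\mu^*$ and $m_*=\min_{x\in S}\mu^*_x$. By (ND), there is $\sigma>0$ such that
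\begin{equation}\label{eq:gap}
\langle f(\mu^*),\nu-\mu^*\rangle\ge\sigma\,\nu(\Sigma\setminus S)\qquad\text{for all }\nu\in\calP(\Sigma).
\end{equation}
Put $\theta=\sqrt{3M/(C_f\tau)}$, and fix $\tau\ge1$ so large that
\[
\theta\le\frac{m_*}4,\qquad \frac{3M}\tau+L_f\theta\le\frac\sigma4 .
\]

We first prove an averaged turnpike estimate, in the spirit of \cite{CLLP}. Let $[t,t+\tau]\subset[0,T]$, and denote averages over this interval by $\operatorname{Av}$. Let $\nu$ be any flow of probability vectors solving $\dot\nu=Q^*\nu$ on it. The HJB equation can be written as
\[
-\dot u_x=(Qu)_x+f(x,\mu)+\frac12\sum_{y\ne x}a_{xy}^2 .
\]
By \eqref{eq:MFG} and Lemma~\ref{lem:grad}, we also have $-\dot u_x\le f(x,\mu)+BM$. Testing the first relation against $\nu$ and the second against $\mu^*$, we get
\[
\frac d{ds}\langle u,\nu-\mu^*\rangle\le-\langle f(\mu),\nu-\mu^*\rangle+BM .
\]
Since $|\langle u,\nu-\mu^*\rangle|\le M$ and $B\le1/\tau$, it follows that
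\begin{equation}\label{eq:av}
\operatorname{Av}\langle f(\mu),\nu-\mu^*\rangle\le3M/\tau .
\end{equation}
For $\nu=\mu$, the integrand is at least $C_f\norm{\mu-\mu^*}_1^2$, by (A1) and \eqref{eq:gap}. Hence $\operatorname{Av}\norm{\mu-\mu^*}_1\le\theta$. For general $\nu$, the integrand is at least $\sigma\nu(\Sigma\setminus S)-L_f\norm{\mu-\mu^*}_1$. Hence \eqref{eq:av} gives $\operatorname{Av}\nu(\Sigma\setminus S)\le\frac14$, and therefore
\begin{equation}\label{eq:meet}
\operatorname{Av}\langle\mu,\nu\rangle\ge m_*\operatorname{Av}\nu(S)-\theta\ge m_*/2 .
\end{equation}

Let $X$ be the Markov chain with generator $Q$, and define the Feynman--Kac propagator
\[
(\Pi_{t,s}\psi)(x)=\E\Big[\exp\Big(-\int_t^s\mu(s',X_{s'})\,ds'\Big)\psi(X_s)\,\Big|\,X_t=x\Big].
\]
Start the chain from $x$ at time $t$. The variable $Z=\int_t^{t+\tau}\mu(s,X_s)\,ds$ lies in $[0,\tau]$. Applying \eqref{eq:meet} to the law of $X$ gives $\E Z\ge m_*\tau/2$. By convexity and $\tau\ge1$, we have $e^{-Z}\le1-Z/(2\tau)$. Thus $\Pi_{t,t+\tau}$ has norm at most $1-m_*/4$ for the supremum norm. Each $\Pi_{t,s}$ has norm at most $1$, so
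\[
\norm{\Pi_{t,s}}\le(1-m_*/4)^{\lfloor(s-t)/\tau\rfloor}\le2e^{-c(s-t)},\qquad c=\frac{m_*}{4\tau},
\]
for all $0\le t\le s\le T$. This bound is trivially valid when $T<\tau$ as well.

Finally, write \eqref{eq:v} as
\[
-\dot v_x=(Qv)_x-\mu_xv_x+(\mu_xv_x+\hat k_x),
\]
and note that $|\mu_xv_x|\le\sqrt V$. Duhamel's formula gives
\[
\tfrac12W(t)\le\max_x|v_x(t)|\le2e^{-c(T-t)}W(T)+2\int_t^Te^{-c(s-t)}\big(\sqrt V+\osc k\big)(s)\,ds .
\]
The claim follows from Young's convolution inequality.
\end{proof}

\subsection{Non-uniqueness Result}\label{sec:sharp}

We now show that Corollary~\ref{cor:small} fails if (ND) is dropped and $2/3$ is replaced by any larger exponent. The rates below do not depend on the target state, so the example belongs to the model of \cite{CDF}. By Theorem~\ref{thm:main}(iv) and Lemma~\ref{lem:grad}, there is no such example with two states.

\begin{theorem}\label{thm:sharp}
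Let $d=3$, $f(\mu)=(\mu_1,\mu_2,0)$ and $g=0$. These costs satisfy (A1), (A2) and (A4). There are nonnegative rates $b_{xy}=b(x,\cdot)$ with the following properties.
\begin{enumerate}
\item[(a)] Each $b(x,\cdot)^\gamma$ is Lipschitz for every $\gamma>2/3$. In particular, (A3) holds.
\item[(b)] For every $\eps>0$ there are $T>0$ and $\mu_0$ with full support such that the system with data $(f,0,\eps b)$ has at least three solutions.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\rho_1+\rho_2+\rho_3=0$, then $\norm{\rho}_1^2\le8(\rho_1^2+\rho_2^2)$. So (A1) holds with $C_f=1/8$, while (A2) and (A4) are clear. We shall take
\[
b(1,\cdot)=b(2,\cdot)=0,\qquad b(3,\mu)=\ell(\mu_1-\mu_2),
\]
where $\ell\colon\R\to[0,\infty)$ is constructed in Step~4. Fix a smooth function $\beta\colon\R\to[1,400]$ equal to $1$ on $(-\infty,9]$ and to $400$ on $[10,\infty)$.

\smallskip
\emph{Step 1: reduction and rescaling.}
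Put $p=u_2-u_3$, $q=u_1-u_2$, $y=\mu_2$ and $n=\mu_1-\mu_2$. When $p,q\ge0$, the only controls that may be nonzero are $a_{12}=q$, $a_{13}=p+q$ and $a_{23}=p$. System \eqref{eq:MFG} with rates $\eps b$ then reads
\begin{equation}\label{eq:reduced}
\begin{aligned}
\dot y&=\eps\ell(n)(1-2y-n)-yp+(y+n)q, &\qquad -\dot p&=y-\tfrac12p^2-\eps\ell(n)(2p+q),\\
\dot n&=-np-3(y+n)q, & -\dot q&=n-q(p+q),
\end{aligned}
\end{equation}
together with $-\dot u_3=\eps\ell(n)(2p+q)$ and $p(T)=q(T)=u_3(T)=0$.

Conversely, consider a solution of \eqref{eq:reduced} with $p,q\ge0$ and $p(T)=q(T)=0$, and suppose that $\mu=(y+n,y,1-2y-n)$ starts in $\calP(\Sigma)$. Then $\mu$ solves a Kolmogorov equation with nonnegative rates, so it stays in $\calP(\Sigma)$. Recovering $u_3$ by integration, we obtain a solution of \eqref{eq:MFG}.

Given parameters $\eta,\omega,\kappa>0$, set $T=\sqrt{\eta/\omega}$, $t=Ts$ and
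\[
y=\omega Y,\qquad n=\omega(1-\eta N),\qquad p=\omega TP,\qquad q=\omega TR .
\]
Suppose that
\begin{equation}\label{eq:match}
\eps\,\ell\big(\omega(1-\eta N)\big)=\kappa\,\eta^{-1/2}\omega^{3/2}\beta(N)\qquad\text{whenever }\eta|N|\le\tfrac14 .
\end{equation}
As long as $\eta|N|\le\frac14$, system \eqref{eq:reduced} is equivalent to the following system for $s\in[0,1]$:
\begin{equation}\label{eq:rescaled}
\begin{aligned}
Y'&=\kappa\beta(N)\big[1-\omega(2Y+1-\eta N)\big]+\eta\big[(Y+1-\eta N)R-YP\big],\\
N'&=(1-\eta N)P+3(Y+1-\eta N)R,\\
-P'&=Y-\tfrac\eta2P^2-\omega\kappa\beta(N)(2P+R),\\
-R'&=1-\eta N-\eta R(P+R).
\end{aligned}
\end{equation}
We solve it with initial value $(Y,N,P,R)(0)=(1,0,P_0,R_0)$, which corresponds to $\mu_0=(2\omega,\omega,1-3\omega)$. We look for $(P_0,R_0)$ such that $P(1)=R(1)=0$.

\smallskip
\emph{Step 2: the limit system.}
At $(\eta,\omega,\kappa)=(0,0,1)$, system \eqref{eq:rescaled} becomes
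\[
Y'=\beta(N),\qquad N'=P+3(Y+1)R,\qquad P'=-Y,\qquad R'=-1 .
\]
Its solutions exist on $[0,1]$ because $\beta$ is bounded. They satisfy $P'\le-1$ and $R(1)=R_0-1$. For $R_0=1$, let
\[
\Phi(P_0)=P(1)=P_0-\int_0^1Y\,ds .
\]
We claim that
\begin{equation}\label{eq:signs}
\Phi(1)<0,\qquad\Phi(2)>0,\qquad\Phi(30)<0,\qquad\Phi(300)>0 .
\end{equation}
The first and last inequalities follow from $\frac32\le\int_0^1Y\,ds\le201$.

Let $P_0=2$. As long as $N\le9$, we have $Y=1+s$ and $N'\le2+3(2+s)(1-s)\le8$. Hence $N\le8$ on $[0,1]$, and $\Phi(2)=\frac12$.

Let $P_0=30$, and suppose that $P(1)\ge0$. Since $P$ is concave, $N'\ge P\ge30(1-s)$. Hence $N>10$ on $[\frac12,1]$, and $Y\ge400(s-\frac12)$ there. This gives $\int_0^1Y\,ds\ge50$, which contradicts $P(1)\ge0$. Thus \eqref{eq:signs} is proved.

\smallskip
\emph{Step 3: perturbation.}
By continuity, there is $\xi>0$ such that the four signs of $P(1)$ in \eqref{eq:signs} persist in the limit system for $|R_0-1|\le\xi$. The vector field in \eqref{eq:rescaled} is smooth in the unknowns and in the parameters. By continuous dependence, there is $\eta_0\in(0,\frac13]$ such that the following holds whenever $\eta,\omega,|\kappa-1|\le\eta_0$ and $(P_0,R_0)\in[1,300]\times[1-\xi,1+\xi]$:
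\begin{itemize}
\item the solution exists on $[0,1]$ and satisfies $P'<0$, $R'<0$ and $\eta|N|\le\frac14$;
\item $P(1)$ has the strict sign of $\Phi(P_0)$ if $P_0\in\{1,2,30,300\}$;
\item $R(1)$ has the strict sign of $R_0-1$ if $R_0=1\pm\xi$.
\end{itemize}
The Poincar\'e--Miranda theorem states that a continuous map from a rectangle to $\R^2$ has a zero if its $i$-th component has opposite signs on the two sides orthogonal to the $i$-th axis, for $i=1,2$. It yields three zeros of $(P_0,R_0)\mapsto(P(1),R(1))$, with $P_0$ in $(1,2)$, $(2,30)$ and $(30,300)$ respectively. For these solutions $P$ and $R$ decrease to $0$, so they are nonnegative.

By Step~1, system \eqref{eq:MFG} therefore has three distinct solutions with the same $T$ and $\mu_0$, provided that \eqref{eq:match} holds for some $\eta,\omega\in(0,\eta_0]$ and $|\kappa-1|\le\eta_0$.

\smallskip
\emph{Step 4: construction of $\ell$.}
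Fix $\eta=\eta_0$ and $\omega_j=4^{-j}\eta_0$ for $j\ge1$. Enumerate the positive rationals as $(\eps_j)_{j\ge1}$ by increasing sum of numerator and denominator, so that $\eps_j\ge1/j$. Let $\chi\ge0$ be smooth, supported in $(\frac12,\frac32)$, and equal to $1$ on $[\frac34,\frac54]$. Define
\[
\Theta(z)=\chi(z)^3\,\beta\Big(\frac{1-z}\eta\Big),\qquad
\ell(n)=\sum_{j\ge1}\eps_j^{-1}\eta^{-1/2}\omega_j^{3/2}\,\Theta(n/\omega_j).
\]
The terms have disjoint supports, so $\ell^\gamma$ is the sum of their $\gamma$-th powers. For $\gamma>2/3$ the function $\Theta^\gamma$ is Lipschitz. The $\gamma$-th power of the $j$-th term thus has Lipschitz constant at most $C_\gamma\,j^\gamma\omega_j^{3\gamma/2-1}$. These constants are summable, which proves (a).

Given $\eps>0$, choose $j$ such that $\kappa=\eps/\eps_j$ satisfies $|\kappa-1|\le\eta_0$. Then \eqref{eq:match} holds with $\omega=\omega_j$, and $\mu_0$ has full support because $0<\omega_j\le\frac1{12}$. This proves (b).
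\end{proof}

\section{Conclusion}\label{sec:concl}

For Lipschitz monotone costs with a strongly monotone running cost, the boundary weight of \cite{CDF} can be removed. A sufficiently weak Lipschitz interaction in the jump rates preserves uniqueness on all horizons if the running cost satisfies (ND), or if the power $2/3$ of the rates is Lipschitz. When both conditions fail, an arbitrarily weak interaction can produce three equilibria, even if every higher power of the rates is Lipschitz.

We have not optimised the numerical constants or their dependence on $d$. We also do not claim that uniqueness can be destroyed for every $f$ that violates (ND). Characterising the costs for which this happens, and treating control costs that are not quadratic, are left open.

\begin{thebibliography}{99}

\bibitem{Cetraro} Y.~Achdou, P.~Cardaliaguet, F.~Delarue, A.~Porretta and F.~Santambrogio, \emph{Mean field games: Cetraro, Italy 2019}, Lecture Notes in Math. 2281, Springer.

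\bibitem{BF} M.~Bardi and M.~Fischer, \emph{On non-uniqueness and uniqueness of solutions in finite-horizon mean field games}, ESAIM Control Optim. Calc. Var. 25 (2019), 44.

\bibitem{CLLP} P.~Cardaliaguet, J.-M.~Lasry, P.-L.~Lions and A.~Porretta, \emph{Long time average of mean field games}, Netw. Heterog. Media 7 (2012), 279--301.

\bibitem{CD} R.~Carmona and F.~Delarue, \emph{Probabilistic theory of mean field games with applications I, II}, Springer, 2018.

\bibitem{CDFP} A.~Cecchin, P.~Dai Pra, M.~Fischer and G.~Pelino, \emph{On the convergence problem in mean field games: a two state model without uniqueness}, SIAM J. Control Optim. 57 (2019), 2443--2466.

\bibitem{CDF} A.~Cecchin, L.~Di Persio and N.~Fraccarolo, \emph{A uniqueness result for finite-state mean field games with non-separable Hamiltonian}, arXiv:2607.22537 (2026).

\bibitem{CF} A.~Cecchin and M.~Fischer, \emph{Probabilistic approach to finite state mean field games}, Appl. Math. Optim. 81 (2020), 253--300.

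\bibitem{CP} M.~Cirant and A.~Porretta, \emph{Long time behaviour and turnpike solutions in mildly non-monotone mean field games}, arXiv:2101.09965 (2021).

\bibitem{DGG} J.~Doncel, N.~Gast and B.~Gaujal, \emph{Discrete mean field games: existence of equilibria and convergence}, arXiv:1909.01209 (2019).

\bibitem{GMMZ} W.~Gangbo, A.~R.~M\'esz\'aros, C.~Mou and J.~Zhang, \emph{Mean field games master equations with nonseparable Hamiltonians and displacement monotonicity}, Ann. Probab. 50 (2022), 2178--2217.

\bibitem{GMWZ} W.~Gangbo, S.~Munoz, J.~Wu and Z.~Zhang, \emph{Master equations with an individual noise on finite state graphs}, arXiv:2605.06589 (2026).

\bibitem{GMS} D.~A.~Gomes, J.~Mohr and R.~R.~Souza, \emph{Continuous time finite state mean field games}, Appl. Math. Optim. 68 (2013), 99--143.

\bibitem{Gueant} O.~Gu\'eant, \emph{Existence and uniqueness result for mean field games with congestion effect on graphs}, Appl. Math. Optim. 72 (2015); arXiv:1110.3442.

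\bibitem{HMC} M.~Huang, R.~P.~Malham\'e and P.~E.~Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst. 6 (2006), 221--251.

\bibitem{LL} J.-M.~Lasry and P.-L.~Lions, \emph{Mean field games}, Jpn. J. Math. 2 (2007), 229--260.

\bibitem{Tran} H.~V.~Tran, \emph{A note on nonconvex mean field games}, arXiv:1612.04725 (2016).

\bibitem{YAB} J.~Yan, U.~Ayd{\i}n and T.~Ba\c{s}ar, \emph{Horizon-independent contraction for continuous-time discounted regularized mean-field games}, arXiv:2608.27723 (2026).

\end{thebibliography}

\end{document}
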